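# A Short Proof of the Rates of Convergence of Induced Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bugni, Canay, and Kim (2026a) bound the Hellinger and total variation distances between the responses of the $k$ nearest neighbors of a point and an i.i.d. sample from the conditional law at that point. They assume a locally regular covariate density and a polynomial rate for the conditional laws on small balls, and they derive that rate under quadratic mean differentiability. This paper gives short, self-contained proofs of both results under the same assumptions. For the joint rates, one counting identity gives the law of the responses, and its total mass gives the moments needed. No conditioning on an order statistic, quantile transform, Gamma function asymptotics, or tail inequality is used. For the marginal rates, one triangle-inequality argument gives the linear bound and its refinement at interior points. The sharpness statements are also proved.

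KEYWORDS: induced order statistics, nearest neighbors, Hellinger distance, total variation distance, quadratic mean differentiability.

JEL classification codes: C12, C14.

## 1 Introduction

Sorting a sample by a covariate also sorts its responses, and the sorted responses are called induced order statistics (IOS). Their distribution theory goes back to David and Galambos (1974) and Bhattacharya (1974). Kaufmann and Reiss (1992) and Falk et al. (2010) treat the case where the sorting is by distance to a point $x_0$. The responses of the $k$ nearest observations then stand in for a sample from the conditional law at $x_0$, as in the regression discontinuity test of Canay and Kamat (2018).

Bugni, Canay, and Kim (2026a), henceforth BCK, quantify the error of this substitution when $k$ grows with the sample size $n$. Write $S_n$ for the $k$ selected responses, $P$ for the law of $Y$ given $X=x_0\in\mathbf R^d$, and $P_r$ for the law of $Y$ given $\|X-x_0\|<r$. Under local regularity of the density of $X$, their Theorem 2 turns marginal rates $H(P_r,P)=O(r^{a_h})$ and $\mathrm{TV}(P_r,P)=O(r^{a_{tv}})$ into the joint rates

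$$
\begin{aligned}
H(\mathcal L(S_n),P^k)&=O\big(k^{1/2}(k/n)^{a_h/d}\big),\\
\mathrm{TV}(\mathcal L(S_n),P^k)&=O\big(\min\{k(k/n)^{a_{tv}/d},\,k^{1/2}(k/n)^{a_h/d}\}\big).
\end{aligned}\tag{1.1}
$$

Their Theorem 3 shows that quadratic mean differentiability (QMD) gives $a_h=a_{tv}=1$, and that these exponents cannot be raised in general. A revision, Bugni, Canay, and Kim (2026b), strengthens the conclusions at interior points. The present paper proves both theorems, including these strengthenings, by a shorter route.

There are three simplifications. First, the usual argument conditions on the distance to the $(k+1)$-th neighbor. Here the radius is the smallest distance among a fixed set of $n-k$ observations. It is independent of the other $k$ observations, so the law of $S_n$ can be written down in one line. Its distribution is also unchanged when $n$ and $k$ increase by the same amount. Because of this, the fact that the law of $S_n$ has total mass one already gives the required moments.

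Second, the marginal error is compared with the probability of the ball instead of its radius. On this scale, a bound for small balls extends at once to all balls, so large radii need no separate treatment. Measuring smoothness by probability mass is an idea I take from Chaudhuri and Dasgupta (2014). Döring et al. (2018) and Györfi et al. (2026, Section 4.1) use such conditions to bound nearest-neighbor risks, the latter through the mean of a uniform order statistic.

Third, the square root of the density of $P_r$ is an $L^2$ norm over the ball. The triangle inequality for this norm carries the QMD expansion directly to $P_r$, and it covers interior and boundary points together.

Section 2 fixes notation and reviews the existing proof. Section 3 states the results, Section 4 compares the arguments, and Section 5 concludes. Appendix A contains all proofs. Beyond textbook inequalities, they use only Fubini's theorem and dominated convergence.

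## 2 Setup and Notation

Let $(X,Y)$ take values in $\mathcal X\times\mathbf R^m$, where $\mathcal X\subseteq\mathbf R^d$. Its law $Q$ has density $f$ with respect to $dx\otimes\nu(dy)$ for a $\sigma$-finite measure $\nu$, with $f(x,\cdot)=0$ for $x\notin\mathcal X$. Let $g(x):=\int f(x,y)\,\nu(dy)$, and let $p_x:=f(x,\cdot)/g(x)$ whenever $0<g(x)<\infty$. Fix $x_0\in\mathcal X$ with $0<g(x_0)<\infty$. The target law $P$ has density $p:=p_{x_0}$.

For $r\in(0,\infty]$, let $B_r$ be the open ball of radius $r$ around $x_0$, with $B_\infty=\mathbf R^d$. The point $x_0$ is *interior* if $\mathcal X$ contains some $B_r$, and is a *boundary* point otherwise. Put

$$
R:=\|X-x_0\|,\qquad F(r):=\Pr(R<r),\qquad h_r(y):=\frac1{F(r)}\int_{B_r}f(x,y)\,dx .
$$

When $F(r)>0$, $h_r$ is the density of $P_r$, the law of $Y$ given $R<r$.

Take an i.i.d. sample $(X_i,Y_i)_{i\le n}$ from $Q$. The distances $R_i:=\|X_i-x_0\|$ are almost surely positive and distinct. For $1\le k\le n$, let $K_n$ be the set of indices of the $k$ smallest distances. The IOS vector is

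$$
S_n:=(Y_i)_{i\in K_n},
$$

with the indices in increasing order. It is compared with a vector $S$ whose law is the $k$-fold product $\mathcal L(S)=P^k$.

For two laws with densities $q$ and $q'$, each of $D=H^2$ and $D=\mathrm{TV}$ has the form

$$
D=1-\int\varphi(q,q'),\qquad
\varphi(u,v)=\begin{cases}\sqrt{uv}&\text{if }D=H^2,\\ \min\{u,v\}&\text{if }D=\mathrm{TV}.\end{cases}\tag{2.1}
$$

In both cases $\varphi$ is concave in $u$, and $\varphi(\prod_iu_i,\prod_iv_i)\ge\prod_i\varphi(u_i,v_i)$. Recall also that $0\le D\le1$, that $\sqrt2H=\|\sqrt q-\sqrt{q'}\|_{L^2}$, and that $\mathrm{TV}\le\sqrt2H$.

### 2.1 Existing results

Kaufmann and Reiss (1992, Theorem 1) show that $S_n$ has law $P_r^k$ given that the $(k+1)$-th smallest distance $R_{(k+1)}$ equals $r$. Falk et al. (2010, Theorem 3.5.2) use this to obtain the Hellinger rate in (1.1) with $a_h=2$, under a multiplicative expansion of $f$ at an interior point.

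BCK extend that argument to general exponents, boundary points, and total variation. They apply convexity and a product inequality, and then split the integral over $R_{(k+1)}$ at a fixed radius. Small radii are handled by a quantile transform and moments of uniform order statistics, and large radii by an exponential inequality. The revision again takes the mixture representation from Kaufmann and Reiss, and describes its proof as an adaptation of that of Falk et al.

The proof below retains from this work the plan of viewing $\mathcal L(S_n)$ as a mixture of product laws and applying convexity and a product inequality. It changes how the mixture is obtained and how the average over the radius is bounded.

## 3 Rates of Convergence of Induced Order Statistics

The joint rates come from a finite-sample inequality in which the dimension does not appear.

**Theorem 1.** *Let $D$ be $H^2$ or $\mathrm{TV}$. Suppose that, for some constants $L,b\ge0$,*

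$$
F(r)>0\quad\text{and}\quad D(P_r,P)\le L\,F(r)^b\qquad\text{for all }r\in(0,\infty].\tag{3.1}
$$

*Then, for every integer $j\ge\max\{b,1\}$ and all $1\le k\le n$,*

$$
D(\mathcal L(S_n),\mathcal L(S))\le L\,k\Big(\frac{k+j}{n+j}\Big)^b .\tag{3.2}
$$

**Example 1.** Let $X$ be uniform on $[0,1]$, let $x_0=0$, and let $Y$ given $X=x$ be Bernoulli$(x)$. Then $\mathrm{TV}(P_r,P)=F(r)/2$. For $k=1$, the joint total variation distance is $E[\min_iX_i]=1/(n+1)$. So (3.2) holds with equality for $L=1/2$ and $b=j=1$. ■

The next condition is Assumption 2 of BCK.

**Assumption 1** (Local regularity of $g$). *There are constants $C_g<\infty$ and $C_{x_0}>0$ such that:*

*(i) $g(x_0)>0$, and $|g(x)-g(x_0)|\le C_g\|x-x_0\|$ for $x\in\mathcal X$ near $x_0$;*

*(ii) $\mathrm{Vol}(B_r\cap\mathcal X)\ge C_{x_0}r^d$ for all small $r>0$.*

Under this assumption $g\ge g(x_0)/2$ on $\mathcal X$ near $x_0$, and therefore

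$$
F(r)\ge\tfrac12g(x_0)C_{x_0}\,r^d\qquad\text{for all small }r>0.\tag{3.3}
$$

**Theorem 2** (BCK, Theorem 2). *Under Assumption 1, let $a_h,a_{tv}\ge0$ be such that $H(P_r,P)=O(r^{a_h})$ and $\mathrm{TV}(P_r,P)=O(r^{a_{tv}})$ as $r\downarrow0$. Then, uniformly over $1\le k\le n$:*

*(a) $H(\mathcal L(S_n),\mathcal L(S))=O\big(k^{1/2}(k/n)^{a_h/d}\big)$;*

*(b) $\mathrm{TV}(\mathcal L(S_n),\mathcal L(S))=O\big(\min\{k(k/n)^{a_{tv}/d},\,k^{1/2}(k/n)^{a_h/d}\}\big)$.*

### 3.1 Differentiability in Quadratic Mean

The marginal rates require a smoothness condition, which is Assumption 3 of BCK.

**Assumption 2** (QMD). *There is a measurable $\dot\ell:\mathbf R^m\to\mathbf R^d$ with $\int\|\dot\ell\|^2\,dP<\infty$ such that, as $t\to0$ with $x_0+t\in\mathcal X$,*

$$
\sqrt{p_{x_0+t}}=\sqrt p\,\big(1+\tfrac12t^\top\dot\ell\,\big)+e_t,\qquad\int e_t^2\,d\nu=o(\|t\|^2).\tag{3.4}
$$

As in the source papers, $\mathcal X$ and $\nu$ are part of the construction in the existence claims below.

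**Theorem 3** (BCK, Theorem 3, as strengthened in Theorem 2 of the revision). *Under Assumptions 1–2, both $H(P_r,P)$ and $\mathrm{TV}(P_r,P)$ are $O(r)$ as $r\downarrow0$. In addition:*

*(i) Boundary points. Some $Q$ satisfying Assumptions 1–2, with $x_0$ a boundary point, has both distances at least $Cr$ for a constant $C>0$ and all small $r$.*

*(ii) Interior points. For each $Q$ satisfying Assumptions 1–2 with $x_0$ interior, both distances are $o(r)$. For each $\tilde r>0$, there is such a $Q$, with $B_{\tilde r}\subseteq\mathcal X$, for which*

$$
\frac{H(P_r,P)}{r^{1+\varepsilon}}\to\infty\quad\text{and}\quad\frac{\mathrm{TV}(P_r,P)}{r^{1+\varepsilon}}\to\infty\qquad\text{as }r\downarrow0,\text{ for every }\varepsilon>0.
$$

*In particular, neither distance admits a bound $Cr^{1+\varepsilon}$ for small $r$ that is uniform over these laws.*

The resulting joint rates are as follows. The second assertion is Remark 1 of the revision.

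**Corollary 1.** *Under Assumptions 1–2, both $H(\mathcal L(S_n),\mathcal L(S))$ and $\mathrm{TV}(\mathcal L(S_n),\mathcal L(S))$ are $O(k^{1/2}(k/n)^{1/d})$, uniformly over $1\le k\le n$. If $x_0$ is interior, $Q$ is fixed, and $k/n\to0$, both are $o(k^{1/2}(k/n)^{1/d})$.*

**Remark 1.** The proof of Theorem 2 uses Assumption 1 only through (3.3). The upper bounds in Theorem 3 remain valid if the Lipschitz condition is weakened to continuity of $g$ at $x_0$ within $\mathcal X$. ■

## 4 Understanding the Simplification

The table lists the ingredients of the proofs in BCK and what replaces them. It refers to the March 2026 version; I have not examined the appendices of the revision.

| Task | BCK | Appendix A |
|---|---|---|
| Law of $S_n$ | Theorem of Kaufmann and Reiss | The counting identity (A-1) |
| Moments | Beta integrals and Gamma ratio asymptotics (Lemma S.4) | The total mass of (A-1) |
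| Small radii | Quantile transform and quantile bounds (Lemma 1) | The lower bound (3.3) |
| Large radii | Reiss (1989, Lemma 3.1.1), with two cases for $k/n$ | $D\le1$ |
| Joint total variation | A second run of the argument | The same chain (A-4) |
| Marginal $O(r)$ | Quadratic expansion of $H^2$ (Lemma 2) and convexity | The triangle inequality (A-6) |
| Interior $o(r)$ | A separate duality argument, for TV only (Lemma S.3) | Dominated convergence in (A-7), for both distances |
| Boundary example | A Gaussian model and Taylor expansions (Lemma S.1) | A binary model with TV exactly linear in $r$ |

The tail inequality can be dropped because the target bound is polynomial in $k/n$. Beyond any fixed radius, $F(r)^b$ is bounded away from zero while $D\le1$. The moment of $F^b$ that controls the small radii therefore controls the large ones as well.

Several ingredients have classical antecedents. Identity (A-1) is a form of the Kaufmann–Reiss mixture. The numbers in (A-2) are the familiar moments of a Beta distribution, and evaluating such integrals by symmetry is the billiard-table argument associated with Bayes (1763). Passing a QMD expansion through an average is in the spirit of Le Cam and Yang (1988). The interior example is that of BCK's Lemma S.2, with a minor change.

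## 5 Concluding Remarks

The joint rates of Bugni, Canay, and Kim follow from one exchangeability identity, used at $(n,k)$ and at $(n+j,k+j)$, together with Jensen's inequality. When the marginal error is bounded by a power of the ball probability, the argument also gives the explicit bound (3.2). Since the assumptions and conclusions of their two theorems are preserved, their applications can use these proofs without change.

## Appendix A Proof of the main results

### A.1 Proof of Theorem 1

*The law of $S_n$.* Define

$$
M:=\min\{R_{k+1},\dots,R_n\},\qquad W:=\binom nkF(M)^k,
$$

with $M:=\infty$ if $k=n$. For every Borel set $A\subseteq(\mathbf R^m)^k$,

$$
\Pr(S_n\in A)\overset{(1)}=\binom nk\Pr\big(R_1,\dots,R_k<M,\ (Y_1,\dots,Y_k)\in A\big)\overset{(2)}=E\big[W\,P_M^k(A)\big].\tag{A-1}
$$

For (1), exchangeability shows that the $\binom nk$ possible values of $K_n$ contribute equally, and $K_n=\{1,\dots,k\}$ means that $R_1,\dots,R_k<M$. For (2), $M$ is independent of the first $k$ observations, and with $M$ replaced by a constant $r$ the event has probability $F(r)^kP_r^k(A)$.

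Taking $A$ to be the whole space gives $E[W]=1$. Hence $E^*[Z]:=E[WZ]$ is the expectation under a probability measure. By (A-1), $S_n$ has density $E^*[h_M^{\otimes k}]$ with respect to $\nu^k$, where $h^{\otimes k}(y_1,\dots,y_k):=\prod_ih(y_i)$.

*The moments.* The equality $E[W]=1$ says that $E[F(M)^k]=\binom nk^{-1}$. The law of $M$ depends on $(n,k)$ only through $n-k$. So the same equality at $(n+j,k+j)$ says that $E[F(M)^{k+j}]=\binom{n+j}{k+j}^{-1}$. Therefore

$$
E^*[F(M)^j]=\binom nk\Big/\binom{n+j}{k+j}=\prod_{i=1}^j\frac{k+i}{n+i}\le\Big(\frac{k+j}{n+j}\Big)^j.\tag{A-2}
$$

For $0\le b\le j$, Jensen's inequality then gives

$$
E^*[F(M)^b]\le\Big(\frac{k+j}{n+j}\Big)^b.\tag{A-3}
$$

*The distance.* With $\varphi$ as in (2.1),

$$
\begin{aligned}
D(\mathcal L(S_n),\mathcal L(S))
&=1-\int\varphi\big(E^*[h_M^{\otimes k}],\,p^{\otimes k}\big)\,d\nu^k\\
&\overset{(1)}\le1-E^*\Big[\int\varphi\big(h_M^{\otimes k},p^{\otimes k}\big)\,d\nu^k\Big]\\
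&\overset{(2)}\le1-E^*\big[(1-D(P_M,P))^k\big]\\
&\overset{(3)}\le k\,E^*[D(P_M,P)].
\end{aligned}\tag{A-4}
$$

Here (1) is Jensen's inequality for the concave function $\varphi(\cdot,v)$. Step (2) uses $\varphi(\prod_iu_i,\prod_iv_i)\ge\prod_i\varphi(u_i,v_i)$ and Fubini's theorem. Step (3) uses $1-(1-x)^k\le kx$ on $[0,1]$. Inserting (3.1) and then (A-3) proves (3.2). ■

### A.2 Proof of Theorem 2

Take $(D,b)=(H^2,2a_h/d)$ or $(D,b)=(\mathrm{TV},a_{tv}/d)$. By (3.3) and monotonicity, $F>0$ on $(0,\infty]$. By (3.3) and the assumed marginal rate, the ratio $D(P_r,P)/F(r)^b$ is bounded on some interval $(0,r_1]$. For $r>r_1$ it is at most $F(r_1)^{-b}$. Thus (3.1) holds with a finite $L$.

Fix an integer $j\ge\max\{b,1\}$. Since $(k+j)/(n+j)\le(1+j)k/n$, Theorem 1 gives

$$
D(\mathcal L(S_n),\mathcal L(S))\le L(1+j)^b\,k\,(k/n)^b\qquad\text{for all }1\le k\le n.
$$

The first choice of $(D,b)$ proves (a). The second gives the first term of the minimum in (b), and the other term follows from (a) and $\mathrm{TV}\le\sqrt2H$. ■

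### A.3 Proof of Theorem 3

Because $\mathrm{TV}\le\sqrt2H$, it suffices to prove the upper bounds for $H$ and the lower bounds for $\mathrm{TV}$. For small $r$, let $T$ have the law of $X-x_0$ given $R<r$. Then $\|T\|<r$ and

$$
h_r(y)=E[p_{x_0+T}(y)].\tag{A-5}
$$

*The $O(r)$ bound.* Fix $y$, and consider the norm $Z\mapsto(E[Z^2])^{1/2}$ on functions of $T$. By (A-5), the norm of $\sqrt{p_{x_0+T}(y)}$ is $\sqrt{h_r(y)}$. Let $N_r(y)$ be the norm of $1+\tfrac12T^\top\dot\ell(y)$. The triangle inequality and (3.4) give

$$
\big|\sqrt{h_r(y)}-\sqrt{p(y)}\,N_r(y)\big|\le\big(E[e_T(y)^2]\big)^{1/2},\qquad|N_r(y)-1|\le\tfrac r2\|\dot\ell(y)\|.\tag{A-6}
$$

By Fubini's theorem, (3.4), and $\|T\|<r$, we have $\int E[e_T^2]\,d\nu=o(r^2)$. The first inequality in (A-6) therefore yields

$$
\sqrt2\,H(P_r,P)=\|\sqrt{h_r}-\sqrt p\|_{L^2(\nu)}\le\|N_r-1\|_{L^2(P)}+o(r).\tag{A-7}
$$

By the second inequality in (A-6), the right side is $O(r)$.

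*The $o(r)$ bound.* Let $x_0$ be interior, so that $B_r\subseteq\mathcal X$ for small $r$. Since $\int_{\|t\|<r}t\,dt=0$,

$$
\|E[T]\|=\frac1{F(r)}\Big\|\int_{\|t\|<r}t\,\big(g(x_0+t)-g(x_0)\big)\,dt\Big\|\le r\,\frac{\mathrm{Vol}(B_r)}{F(r)}\sup_{x\in B_r}|g(x)-g(x_0)|=o(r),
$$

where the last step uses (3.3) and continuity of $g$ at $x_0$. As $N_r\ge0$, for each fixed $y$,

$$
|N_r(y)-1|\le|N_r(y)^2-1|\le\|E[T]\|\,\|\dot\ell(y)\|+\tfrac{r^2}4\|\dot\ell(y)\|^2=o(r).
$$

So $(N_r-1)^2/r^2\to0$ pointwise. By (A-6), this ratio is bounded by the $P$-integrable function $\|\dot\ell\|^2/4$. Dominated convergence in (A-7) gives $H(P_r,P)=o(r)$.

*The examples.* Let $X$ be uniform on $\mathcal X$, and let $\nu$ be counting measure on two points $y_0,y_1\in\mathbf R^m$. Set

$$
p_{x_0+t}(y_1)=\tfrac12+\delta(t),\qquad p_{x_0+t}(y_0)=\tfrac12-\delta(t),
$$

where $0\le\delta\le\frac12$ on $\mathcal X-x_0$, $\delta(0)=0$, and $\delta$ is differentiable at $0$. Assumption 2 holds because both functions $\sqrt{1/2\pm\delta(t)}$ are positive and differentiable at $0$, and the integral in (3.4) is a sum of two terms. Assumption 1 holds with $C_g=0$ for the cube and the ball used below. By (A-5),

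$$
\mathrm{TV}(P_r,P)=E[\delta(T)].
$$

For (i), take $\mathcal X=x_0+[0,1]^d$ and $\delta(t)=t_1/2$. For $r\le1$, $T$ has the law of $rV$, where $V$ is uniform on the part of the unit ball with nonnegative coordinates. Hence $\mathrm{TV}(P_r,P)=rE[V_1]/2$, and $E[V_1]>0$.

For (ii), take $\mathcal X=B_{\tilde r}$. Let $\delta(t)=\|t\|/\log(1/\|t\|)$ for $0<\|t\|<1/e$, and $\delta(t)=0$ otherwise. Then $0\le\delta\le1/e$ and $\delta(t)=o(\|t\|)$, so $\delta$ has the required properties. For $r<\min\{\tilde r,1/e\}$, we have $\Pr(\|T\|\ge r/2)=1-2^{-d}\ge1/2$. Since $u/\log(1/u)$ increases on $(0,1)$,

$$
\mathrm{TV}(P_r,P)\ge\frac{r}{4\log(2/r)}.
$$

After division by $r^{1+\varepsilon}$, the right side tends to infinity for every $\varepsilon>0$. ■

### A.4 Proof of Corollary 1

The first assertion is Theorem 2 with the exponents $a_h=a_{tv}=1$ supplied by Theorem 3.

For the second, let $b=2/d$ and fix $\eta>0$. By Theorem 3(ii) and (3.3), there is $r_\eta>0$ such that $H^2(P_r,P)\le\eta F(r)^b$ for $r\le r_\eta$. With $L_\eta:=F(r_\eta)^{-b-1}$, it follows that

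$$
H^2(P_r,P)\le\eta F(r)^b+L_\eta F(r)^{b+1}\qquad\text{for all }r\in(0,\infty].
$$

Insert this in (A-4), and apply (A-3) to both exponents with $j=3$. The result is

$$
H^2(\mathcal L(S_n),\mathcal L(S))\le k\,(4k/n)^b\,\big(\eta+4L_\eta k/n\big).
$$

Divide by $k(k/n)^b$, let $k/n\to0$, and then let $\eta\downarrow0$. This proves the claim for $H$, and $\mathrm{TV}\le\sqrt2H$ gives it for $\mathrm{TV}$. ■

## References

BAYES, T. (1763): "An Essay towards Solving a Problem in the Doctrine of Chances," *Philosophical Transactions of the Royal Society of London*, 53, 370–418.

BHATTACHARYA, P. K. (1974): "Convergence of Sample Paths of Normalized Sums of Induced Order Statistics," *The Annals of Statistics*, 2, 1034–1039.

BUGNI, F. A., I. A. CANAY, AND D. KIM (2026a): "On the Rates of Convergence of Induced Ordered Statistics and their Applications," arXiv:2603.07255, version dated March 7, 2026.

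——— (2026b): "Approximating an Ideal Experiment with Induced Order Statistics," arXiv:2603.07255, revision dated November 16, 2026.

CANAY, I. A. AND V. KAMAT (2018): "Approximate Permutation Tests and Induced Order Statistics in the Regression Discontinuity Design," *The Review of Economic Studies*, 85, 1577–1608.

CHAUDHURI, K. AND S. DASGUPTA (2014): "Rates of Convergence for Nearest Neighbor Classification," *Advances in Neural Information Processing Systems*, 27; arXiv:1407.0067.

DAVID, H. A. AND J. GALAMBOS (1974): "The Asymptotic Theory of Concomitants of Order Statistics," *Journal of Applied Probability*, 11, 762–770.

DÖRING, M., L. GYÖRFI, AND H. WALK (2018): "Rate of Convergence of $k$-Nearest-Neighbor Classification Rule," *Journal of Machine Learning Research*, 18(227), 1–16.

FALK, M., J. HÜSLER, AND R.-D. REISS (2010): *Laws of Small Numbers: Extremes and Rare Events*, Springer.

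GYÖRFI, L., V. G. PESTOV, H. WALK, AND R. WEISS (2026): "On $k$-Nearest-Neighbor Regression in Metric Spaces," arXiv:2610.41896.

KAUFMANN, E. AND R.-D. REISS (1992): "On Conditional Distributions of Nearest Neighbors," *Journal of Multivariate Analysis*, 42, 67–76.

LE CAM, L. AND G. L. YANG (1988): "On the Preservation of Local Asymptotic Normality under Information Loss," *The Annals of Statistics*, 16, 483–520.

REISS, R.-D. (1989): *Approximate Distributions of Order Statistics: With Applications to Nonparametric Statistics*, Springer.
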